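# Sharp Stability of Population-level Balance in Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Zhu showed that if the sign function of a latent space model is balanced on every triangle, then the latent space splits into two opposing camps. We ask how much of this split survives when a fraction $\tau$ of the triangles is unbalanced. Let $\delta$ be the smallest fraction of pairs that contradict a two-camp split. It is known that $\tau\ge\delta$, and we know of no better bound for $2/9<\delta<1/4$. We determine the least possible value of $\tau-\delta$ up to an absolute constant factor for every $\delta<1/4$, and exactly on an interval with right endpoint $1/4$. There the answer consists of infinitely many concave arcs, and it is attained by explicit block models. In particular, $\tau=\delta<1/4$ is possible if and only if $\delta=k(k+1)/(2k+1)^2$ for an integer $k\ge0$.

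## 1 Introduction

A signed network records whether each tie is friendly or hostile. Balance theory connects a local feature of such a network with a global one: all triangles of a complete signed graph have positive sign product exactly when its nodes form two camps, friendly within and hostile between (Harary 1953).

Tang and Zhu (2023) brought this principle to latent space models. Nodes receive independent latent variables $U_i\sim P_u$, an edge appears with probability $B(U_i,U_j)$, and it is positive with logit $f(U_i,U_j)$. Their Theorem 1 says that $f(a,b)f(b,c)f(c,a)>0$ holds for all triples if and only if the sign of $f$ comes from a two-camp partition of the latent space. The theorem gives no conclusion when the inequality fails on some triples. Later work estimates the population frequency of balanced triangles (Chen et al. 2024; Shang et al. 2026), so it is natural to ask what that frequency implies about camps.

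**Definition 1 (Imbalance and frustration).** For a symmetric measurable kernel $s$ with values in $[-1,1]$, let
$$\tau(s)=\frac{1-E[s(U_1,U_2)s(U_2,U_3)s(U_3,U_1)]}2,\qquad \delta(s)=\min_x\frac{1-E[s(U_1,U_2)x(U_1)x(U_2)]}2,$$
where $x$ ranges over measurable functions with values in $[-1,1]$.

Here a node at $a$ joins the first camp with probability $(1+x(a))/2$. The minimum exists by weak compactness.

The least $\tau$ compatible with a given $\delta$ is known in combinatorics as the second cofilling profile. Using the row of a random node as the partition gives $\tau\ge\delta$ (Linial and Meshulam 2006; Meshulam and Wallach 2009; Gromov 2010). For $\delta\le2/9$, Král' et al. (2012) proved $\tau\ge\frac34\delta(3-\sqrt{8\delta+1})$, improving a bound of Matoušek and Wagner (2014), who conjectured the exact value in that range. Kozlov (2016) used staircase graphs to show that $\tau=\delta$ occurs at
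$$\delta_k=\frac{k(k+1)}{(2k+1)^2},\qquad\text{that is, at } 0,\ \tfrac29,\ \tfrac6{25},\ \tfrac{12}{49},\ \dots$$
We are not aware of any bound better than $\tau\ge\delta$ between $2/9$ and $1/4$.

We show that these are the only values below $1/4$ at which equality is possible, and we find the exact trade-off between all but finitely many consecutive pairs of them. Section 2 states the result, Section 3 constructs the extremal models, and Section 4 discusses what is left. The proofs are in the Supplemental Material.

## 2 Stability of the Latent Space Partition

For $0\le\delta<1/4$, put $u=\sqrt{1-4\delta}$ and write
$$1=(2k+1)u+2r,\qquad k\in\{0,1,2,\dots\},\quad 0\le r<u.$$
Thus $\delta_k\le\delta<\delta_{k+1}$. Define
$$\Lambda(\delta)=\frac{r(u^2-r^2)}2,\qquad V(u)=(2k+1)u^3+2r^3,\qquad \varphi(\delta)=\delta+\Lambda(\delta)=\frac{1-V(u)}4 .$$
The function $\varphi$ is continuous and strictly increasing. On each interval $(\delta_k,\delta_{k+1})$ its slope is $\frac32(1-2r)(1-r^2/u^2)$, which decreases from $3/2$ to $0$.

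**Theorem 1.** There are absolute constants $c_0>0$ and $k_0$ such that every kernel with $\delta=\delta(s)<1/4$ satisfies

(i) $\tau(s)\ge\delta+c_0\Lambda(\delta)$;

(ii) $\tau(s)\ge\delta+\Lambda(\delta)$ if $\delta\ge\delta_{k_0}$.

Moreover, for every $\delta<1/4$ some $\{-1,1\}$-valued kernel has $\delta(s)=\delta$ and $\tau(s)=\delta+\Lambda(\delta)$.

Since $\Lambda$ vanishes exactly at the points $\delta_k$, we obtain the following consequence.

**Corollary 1.1.** A kernel with $\tau=\delta<1/4$ exists if and only if $\delta=\delta_k$ for some $k$. For $\delta_{k_0}\le\tau<1/4$, the largest frustration of a kernel with imbalance $\tau$ is $\varphi^{-1}(\tau)$.

**Example 1.** Let $s=\operatorname{sign}f$, with $f\ne0$ almost everywhere. Then $\tau$ is the probability that the triangle condition of Tang and Zhu fails. The case $\tau=0$ gives $\operatorname{sign}f(a,b)=x(a)x(b)$ almost everywhere, which is the almost-everywhere form of their Theorem 1. Our theorem covers all failure probabilities below $1/4$.

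**Example 2.** Let $s=\tanh(f/2)$, and let $B$ be any positive constant. Then $1-2\tau$ is the expected sign product of an observed triangle, the quantity that defines population-level balance. Also, $\delta$ is the smallest probability that an observed edge contradicts the camps.

**Remark 1.** Consider a complete signed graph on $N$ nodes with $t$ unbalanced triangles, which needs $e$ sign changes to become balanced. Then $\tau=6t/N^3$ and $\delta=2e/N^2$. If $0<e<N^2/8$, part (i) shows that $t=Ne/3$ forces $N$ to have an odd divisor greater than one. This proves Conjecture 5.1 of Kozlov (2016), on $N$ a power of two, for graphs in this range of $e$.

## 3 Extremal Block Models

The last assertion of Theorem 1 comes from a recursive construction. Start with three blocks of masses $r$, $(u+r)/2$ and $(u+r)/2$. Let $s=-1$ between the first two blocks and $s=1$ elsewhere. This is the example of Matoušek and Wagner, rescaled. Let $x\equiv1$, and let $x'$ equal $-1$ exactly on the first block.

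Now repeat the following step $k$ times.

1. Add two blocks of mass $u$, positive inside and negative between each other.
2. Give them the rows $x$ and $x'$, respectively, on the old points.
3. Replace $x$ by $(x,1,1)$ and $x'$ by $(x',-1,1)$.

**Proposition 1.** The resulting kernel has total mass one, frustration $\delta$ and imbalance $\varphi(\delta)$.

## 4 Discussion

The lower bound has three ingredients. First, an inequality for four partitions shows that, below $1/4$, the contradicting pairs of a nearly extremal model form an almost bipartite graph. Second, arranging the nodes on a circle turns the problem into a one-dimensional inequality, in which the odd integer $2k+1$ appears. Third, a perturbation argument controls the nodes that fit nowhere on the circle. The resulting arcs resemble those of Razborov's (2008) triangle density theorem, although the method is different.

We have not computed $k_0$ or $c_0$. On the finitely many arcs with $k<k_0$, the theorem determines $\min(\tau-\delta)$ only up to a constant factor. These include the arc $k=0$ of the Matoušek–Wagner conjecture, where we claim no improvement over Král' et al. We conjecture that (ii) holds on every arc, and Lemma S6 proves this when the contradicting pairs form a bipartite graph.

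# Supplemental Material

## S1 Preliminaries

For a kernel on a space of total mass $\ell$, write $s_z=s(z,\cdot)$ and
$$Q(y)=\iint s(a,b)y(a)y(b)\,da\,db,\qquad K(y)=\frac{\ell^2-Q(y)}2,\qquad T=\int Q(s_z)\,dz .$$
A *cut* is a measurable $\pm1$ function. When $\ell=1$, we have $\tau=(1-T)/2=\int K(s_z)\,dz\ge\delta$.

**Proof of Proposition 1.** We show that at every stage $\max Q=(\ell^2+u^2)/2$, that $x$ and $x'$ attain this maximum, and that $\langle x,x'\rangle=u$. Since $Q$ is convex in the mean of $y$ on each block, it suffices to consider cuts that are constant on blocks. The initial claim follows by checking the four such cuts, up to sign. Initially, $2T-\ell^3=u^3+2r^3$.

After a step, the cut $(y,\xi,\xi')$ has value
$$Q(y)+2u\langle y,\xi x+\xi'x'\rangle+u^2(\xi-\xi')^2 .$$
Since $\|x\pm x'\|_1=\ell\pm u$, this is at most $((\ell+2u)^2+u^2)/2$. The two new cuts attain this bound and have inner product $u$. Also, $T$ increases by $3u(\ell^2+u^2)+6u^2(\ell-u)+8u^3$, so $2T-\ell^3$ increases by $2u^3$. After $k$ steps, $\ell=1$ and $2T-1=V(u)$. ∎

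**Reduction.** Call a kernel *simple* if its space consists of finitely many intervals of equal length (cells), it is constantly $1$ or $-1$ on each product of cells, and it is $1$ on diagonal products. Cells may be subdivided at will.

It suffices to prove the lower bounds for simple kernels. Indeed, approximate $s$ in $L^1$ by a step kernel with rational block masses. Replace its values by independent signs with the same means on a fine grid, putting $1$ on the diagonal cells. The error tends to zero in cut norm, in which $\tau$ and $\delta$ are continuous. The endpoint $\delta=\delta_{k_0}$ in (ii) is covered by $\tau\ge\delta$.

For a simple kernel, some cut $y$ constant on cells is optimal. *Switching*, that is, multiplying $s$ by $y(a)y(b)$, preserves $\tau$ and $\delta$. We may therefore assume that the constant cut $1$ is optimal. Then $G=\{s=-1\}$ has measure $\delta$, and $\langle1,s_a\rangle\ge0$ for all $a$. Put
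$$D(z)=K(s_z)-\delta\ge0,\qquad \Delta=\int D=\tau-\delta .$$

## S2 The contradicting pairs are almost bipartite

In this section $\ell=1$.

**Lemma S1.** (a) Any two cuts satisfy $\langle y,y'\rangle^2\ge1-2K(y)-2K(y')$.

(b) Among four cuts with pairwise nonpositive inner products, one has $K\ge1/4$.

*Proof.* For (a), note that $Q(y)+Q(y')\le\iint|y(a)y(b)+y'(a)y'(b)|=1+\langle y,y'\rangle^2$.

For (b), any four signs satisfy $2|\sum\xi_i|=3+\sum_{i<j}\xi_i\xi_j-\xi_1\xi_2\xi_3\xi_4$. Let $E=\{y_1y_2y_3y_4=1\}$ have measure $p$. Taking $\xi_i=y_i(a)y_i(b)$ gives
$$2\sum_iQ(y_i)\le3+\sum_{i<j}\langle y_i,y_j\rangle^2-(2p-1)^2 .$$
For $j=2,3,4$, put $a_j=-\int_Ey_1y_j$ and $b_j=\int_{E^c}y_1y_j$. The six inner products are $-a_j\pm b_j$, so $|b_j|\le\min(a_j,1-p)$. On $E$ we have $1+\sum_{j\ge2}y_1y_j\ge0$, so $\sum a_j\le p$. If $a_2$ is the largest, then
$$\sum_{i<j}\langle y_i,y_j\rangle^2\le2\{(1-p)^2+a_2^2+2a_3^2+2a_4^2\}\le2(1-p)^2+2p^2=1+(2p-1)^2 .$$
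Hence $\sum_iQ(y_i)\le2$. ∎

Fix $0<\varepsilon_0\le1/16$. Call $z$ *good* if $D(z)\le\varepsilon_0u^2$, and *bad* otherwise. The bad set has measure at most $\Delta/(\varepsilon_0u^2)$. Good points have $K(s_z)<1/4$, and by Lemma S1(a), two good points satisfy $|\langle s_a,s_b\rangle|\ge u/2$. Call two good points *discordant* if $s(a,b)\langle s_a,s_b\rangle<0$.

Flip $s_z$ on a set of measure $t$ of points discordant with $z$. This lowers $K$ by at least $2t(u/2-t)$, which therefore cannot exceed $D(z)$. The value $t=u/4$ is impossible, and so
$$|\{b:\ b\text{ is discordant with }z\}|\le2D(z)/u. \tag{1}$$

**Lemma S2.** For a suitable absolute $\varepsilon_0$, deleting a union of cell products of measure at most $C\Delta/u^2$ makes $G$ bipartite. Here $C$ is absolute.

*Proof.* We may assume $\Delta\le\varepsilon_0^2u^2$, since otherwise we can delete everything. Let $G'$ join good points $a,b$ when $\langle s_a,s_b\rangle<0$. By (1) and the bound on the bad set, it suffices to show that $G'$ is bipartite.

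A triangle $abc$ in $G'$ contradicts Lemma S1(b), applied to $-1,s_a,s_b,s_c$. An induced pair of disjoint edges $ab,cd$ contradicts it for $s_a,s_b,-s_c,-s_d$. So if $G'$ is not bipartite, it contains an induced $5$-cycle $a_1,\dots,a_5$.

In that case $G'$ is a blow-up of the cycle together with isolated points (compare Chung et al. 1990). Indeed, the two forbidden subgraphs force every point to have on the cycle either no neighbor, in which case it is isolated, or exactly the neighbors of some $a_i$. Substituting such a point for $a_i$ determines the remaining adjacencies.

We thus obtain six classes, with class $0$ isolated and possibly empty. This is the six-point configuration of Frankl and Füredi (1984). Let $w_0,\dots,w_5$ be the class masses, and give the edges of $G'$ negative sign. Each pair of classes forms an unbalanced triangle with exactly two other classes, and this assignment permutes the fifteen pairs.

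Up to measure $O(\varepsilon_0)$, the kernel $s$ is this six-class kernel, and $1,s_{a_1},\dots,s_{a_5}$ are its rows. Suppose that this occurs for arbitrarily small $\varepsilon_0$, and pass to a limit of the masses. Then $\sum w_i=1$. The signs of the inner products of the rows give $w_i+w_j\le1/2$ for all $i\ne j$. The six rows have a common cost $K\le1/4$, and averaging over them gives $K=(1-\sum w_i^2)/3$. Hence $\sum w_i^2\ge1/4$.

If the largest mass $w$ exceeds $1/4$, then $w\le3/8$, and $\sum w_i^2\le w^2+(\frac12-w)(1-w)<1/4$. So four masses equal $1/4$, and the imbalance is $K=1/4$. But the imbalance of four equal classes is a multiple of $6/64$, a contradiction. ∎

## S3 Circular arrangements

An *arrangement* of a simple kernel of mass $\ell$ consists of a switching, constant on cells, and a placement of the cells along $[0,\ell)$. Extend cuts, and $s$ in each variable, to the real line by $y(t+\ell)=-y(t)$. Let $y^t$ be the cut equal to $1$ on $[t,t+\ell)$, and put
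$$P(t)=K(y^t)/4,\qquad \kappa(t)=P'(t)=\langle s_t,y^t\rangle/2 .$$
Both functions are $\ell$-periodic. Unmarked integrals below are over one period.

For a periodic Lipschitz function $g$, define
$$\mathcal F(g)=\int(2g-g'^2)-\frac{\ell^3}{12},\qquad g^*(t)=\max_{x}\Big\{\frac{\ell^2}8-\frac{x^2}2-g\big(t+\tfrac\ell2+x\big)\Big\}.$$
Call $g$ *semiconvex* if $g+t^2/2$ is convex. Then $m_g=dt+dg'$ is a nonnegative measure with mass $\ell$ per period, and $\int\psi\,dm_g=\int(\psi-\psi'g')$ for periodic Lipschitz $\psi$.

**Counting triangles.** Let $M$ be the measure of the triples $0\le a<b<c<\ell$ with $s(a,b)=s(b,c)=-1$ and $s(a,c)=1$. Then
$$(\ell^3-T)/12=\mathcal F(P)-4M. \tag{2}$$
To see this, let $d_+$ and $d_-$ be the forward and backward degrees in the negative graph on $[0,\ell)$. Let $n_2$ and $n_3$ be its unordered edge and triangle measures. The left side of (2) is the unordered measure of unbalanced triangles, namely $\ell n_2-\int(d_++d_-)^2+4n_3$. We have $P(0)=n_2/2$ and
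$$\kappa(t)=\ell/2-t-(d_+-d_-)(t).$$
Integration by parts gives $\mathcal F(P)=\ell n_2-\int(d_+-d_-)^2$. Finally, $M=\int d_+d_--n_3$.

**Pairs of cuts.** Let $t'=t+\ell/2+x$ with $|x|\le\ell/2$. Let $X(t,t')$ be the unordered measure of negative pairs lying within $[t,t')$ or within $[t',t+\ell)$. Expanding $Q(y^t)+Q(y^{t'})$ gives
$$P(t)+P(t')=\ell^2/8-x^2/2+X(t,t'). \tag{3}$$
In particular, $P^*\le P$.

**Two comparison kernels.** Put $\theta(z)=z+\ell/2+\kappa(z)$. For $z<b<z+\ell$, let
$$s^\circ(z,b)=\operatorname{sign}(z+\ell/2-b),\qquad s'(z,b)=\operatorname{sign}(\theta(z)-b).$$
In this range of $b$, let $S(z)$ be the set where $s(z,b)\ne s'(z,b)$. The two rows have the same integral, so $S(z)$ has equal measure on the two sides of $\theta(z)$. Define $Y=\int dz\int_{S(z)}|b-\theta(z)|\,db$.

Averaging $Q(y^t)$ over $t$ gives $\iint s(z,b)(z+\ell/2-b)=\ell^3/2-4\int P$. For $s^\circ$ and $s'$, the same integral equals $\ell^3/4$ and $\ell^3/4-\int\kappa^2$, respectively. Hence
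$$\int P-\frac{\ell^3}{16}=\frac12\iint_{s\ne s^\circ}\Big|z+\frac\ell2-b\Big|, \tag{4}$$
and $Y=2\int P-\frac12\int\kappa^2-\ell^3/8$. For semiconvex $P$, this yields
$$\mathcal F(P)=\frac{\ell^3}{24}-\frac12\int\kappa^2+Y,\qquad \frac32\mathcal F(P)=Y+\int P\,dm_P. \tag{5}$$

## S4 A one-dimensional inequality

The map $g\mapsto g^*$ is a shifted Legendre transform. It is convex and reverses order. Moreover, $g^*$ is semiconvex, $g^{**}\le g$ and $g^{***}=g^*$. If $|g'|\le\eta$, then directly from the definition, $g^{**}\ge g-\eta^2/2$.

**Lemma S3.** If $b\le p$, $b\le b^*$ and $p^*\le p$, then there is a function $g=g^*$ with $b^{**}\le g\le p$.

*Proof.* Put $p_0=p$, $\hat p_n=\max(b^{**},p_n^*)$ and $p_{n+1}=(p_n+\hat p_n)/2$. Inductively, $b^{**}\le p_{n+1}\le p_n$ and
$$p_{n+1}^*\le(p_n^*+\hat p_n^*)/2\le(\hat p_n+p_n)/2=p_{n+1}.$$
The functions are uniformly Lipschitz, so they converge uniformly to some $g=\max(b^{**},g^*)$. Since $g\ge b^{**}$, we have $g^*\le b^*$, and hence $g\le b^*$. Therefore $g^*\ge b^{**}$, and $g=g^*$. ∎

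For semiconvex functions $g\le P$, integration by parts gives
$$\mathcal F(P)-\mathcal F(g)=\int(P-g)\,d(m_P+m_g)\ge\int(P'-g')^2. \tag{6}$$
We also have $\int g^*=\ell^3/8-\int g+\frac12\int g'^2$. For smooth $g$ with $g''>-1$, this follows by integrating $g^*(t+\ell/2+g')=\ell^2/8-g'^2/2-g$ against $(1+g'')\,dt$. The general case follows by approximation. Thus
$$\mathcal F(g)=\frac{\ell^3}{24}-\frac12\int g'^2\qquad\text{when }g=g^*. \tag{7}$$

**Lemma S4.** Let $0\le u_1\le u$. Suppose that countably many numbers $x_j\in[0,u_1]$ satisfy $\sum x_j\le1$ and $|\sum\pm x_j^2-u_1^2|\le\mu$ for some choice of signs. Then $\sum x_j^3\le V(u)+\frac32u\mu$.

*Proof.* The case $u_1=0$ is trivial. Since $V$ is increasing, we may assume $u_1=u$. Divide the $x_j$ by $u$, and put $\mu'=\mu/u^2$.

Consider numbers in $[0,1]$ whose squares sum to $A=i+\rho^2$, with $i$ an integer and $0\le\rho<1$. By majorization, their sum is at least $F_1(A)=i+\rho$, and their cubes sum to at most $F_3(A)=i+\rho^3$. The function $F_3$ is increasing and $\frac32$-Lipschitz.

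Let $A_\pm$ be the sums of squares in the two sign classes. If $A_+<1$, then $A_-\le\mu'$, and the cubes sum to at most $1+\mu'$. Otherwise, put $A=\min(A_+-1,A_-)$. Then $1+2F_1(A)\le1/u$, so $A\le k+(r/u)^2$. The cubes sum to at most $1+2F_3(A)+\frac32\mu'\le V(u)/u^3+\frac32\mu'$. ∎

**Lemma S5.** Suppose that $g=g^*$ and $g\ge b:=(\ell^2-u^2)/16-d$, where $d$ is periodic and Lipschitz. Put $e(t)=d(t)+d(t+\ell/2)$.

(a) If $\ell=1$ and $d=0$, then $\mathcal F(g)\ge(1-V(u))/24$.

(b) Fix $\gamma,C>0$. Suppose that $0<\eta\le Cu^3$, $1-\eta\le\ell\le1$, $|d|\le\eta$, $|d'|\le\eta$ and $e\ge\gamma\eta$. Then, for all sufficiently small $u$,
$$\mathcal F(g)+\int d\,dm_g\ge\frac{\ell^3-V(u)}{24}+c\,\frac{\eta(\Lambda+\eta)}{u^2}.$$
Here $\Lambda=(u^2-V(u))/4$. Both $c>0$ and the threshold for $u$ depend only on $\gamma$ and $C$.

*Proof.* In case (a), set $\eta=0$ throughout.

*Monotone pieces.* Let $Z=\{t:g'(t-)\le0\le g'(t+)\}$, a nonempty closed set. By semiconvexity, $t\in Z$ if and only if $g(t)+g^*(t+\ell/2)=\ell^2/8$. Hence $Z$ is invariant under the shift by $\ell/2$, and $g(t+\ell/2)=\ell^2/8-g(t)$ on $Z$.

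Let $J$ be a component of the complement of $Z$, of length $L_J$. The function $g$ is monotone on $J$. Name its endpoints $t^\pm$ so that $g(t^+)-g(t^-)=a_J^2/2$ with $a_J>0$. Moving from $t^+$ into $J$, the slope $|g'|$ starts at zero and grows at rate at most one. Thus $|g'(t)|\le|t-t^+|$ and $g'(t)^2\le2\{g(t^+)-g(t)\}$. It follows that $a_J\le L_J$ and $\int_Jg'^2\le a_J^3/3$. Integration by parts also gives
$$\Big|\int_J(d-d'g')-L_Jd(t^-)\Big|\le\eta\int_J\big(|t-t^+|-|g'|\big)=\frac\eta2(L_J^2-a_J^2). \tag{8}$$
The component $J+\ell/2$ has the same values of $L_J$ and $a_J$, and its lower endpoint is $t^++\ell/2$.

*Normalized heights.* Put $\sigma=g-b\ge0$ and $\chi=\sigma/(u^2/8+e)$. On $Z$, we have $\chi(t)+\chi(t+\ell/2)=1$. Choose $t_0\in Z$ minimizing $\chi$ on $Z$, and put $\lambda=1-2\chi(t_0)\in[0,1]$. Below, sums run over the components $J\subset[t_0,t_0+\ell/2]$, and $Z_0=Z\cap[t_0,t_0+\ell/2]$. By (7),
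$$\mathcal F(g)\ge\ell^3/24-\sum a_J^3/3 .$$

Define $e_J=d(t^-)+d(t^++\ell/2)$ and
$$q_J=\frac{a_J^2/2}{u^2/8+e_J}=1-\frac{\sigma(t^-)+\sigma(t^++\ell/2)}{u^2/8+e_J}\in(0,1],\qquad R=\frac\ell2-\sum q_Ja_J .$$
Since $|e(t^\pm)-e_J|\le\eta L_J$,
$$q_J=\chi(t^+)-\chi(t^-)+O\big((1-q_J)\eta L_J/u^2\big).$$
Also, $|\chi'|=O(\eta/u^2)$ almost everywhere on $Z$, and $|Z_0|+\sum(1-q_J)L_J\le R$. Now $\chi$ increases by $\lambda$ over the half period, and $\chi(t^+)-\chi(t^-)\le\lambda$. So the numbers $x_J=u\sqrt{\min(q_J,\lambda)}$ satisfy
$$\sum\pm x_J^2=u^2\lambda+O(\eta R),\qquad \sum|u^2q_J-x_J^2|=O(\eta R). \tag{9}$$
In case (a), the errors vanish and $x_J=2a_J$. Lemma S4 then proves (a).

*Case (b).* We have $\sum a_J^3/3\le u^2(1/2-R)/12+O(\eta)$ and $V(u)\ge u^2-2u^3$. The assertion follows at once if $R/u$ exceeds a large constant.

So assume $R=O(u)$. Then $L_J\le a_J+R=O(u)$, and hence $e_J\ge\gamma\eta/2$. In particular, $\sum x_J\le2\sum a_J\le1$. By (9) and Lemma S4,
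$$u^3\sum q_J^{3/2}\le V(u)+O(\eta uR). \tag{10}$$

Put $u_J^2=u^2+8e_J$, so that $a_J=u_J\sqrt{q_J}/2$. The identity $u_J^3=u^3+12u_Je_J-(u_J-u)^2(u_J+2u)/2$ gives
$$a_J^3/3\le q_J^{3/2}u^3/24+q_Ja_Je_J-c\,q_J^{3/2}\eta^2/u .$$
Here $\sum q_J^{3/2}$ has order $1/u$, because $R=O(u)$. By (8),
$$\int d\,dm_g\ge\sum L_Je_J+\int_{Z_0}e-O(\eta uR)\ge\sum q_Ja_Je_J+\gamma\eta R/2-O(\eta uR).$$
Combining these estimates with (10), we obtain
$$\mathcal F(g)+\int d\,dm_g\ge\frac{\ell^3-V(u)}{24}+c\eta\Big(R+\frac\eta{u^2}\Big).$$
Finally, (10) gives $\ell/2-R=\frac12\sum q_J^{3/2}u_J\le V(u)/(2u^2)+O(\eta/u^2)$. Thus $R\ge2\Lambda/u^2-O(\eta/u^2)$, which proves (b). ∎

**Lemma S6.** If $G$ is bipartite and $\delta<1/4$, then $\tau\ge\varphi(\delta)$. Moreover, some arrangement has $M=0$ and a semiconvex $P$.

*Proof.* Place one side of $G$ in decreasing order of degree, followed by the other side in increasing order. Then $M=0$, and $d_+-d_-$ is nonincreasing. Since $P$ has a minimum at $0$, it is semiconvex. Apply Lemma S3 with $p=P$ and $b=\delta/4$, and then use (2), (6) and Lemma S5(a). ∎

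## S5 Proof of Theorem 1

Let $G_1$ be the bipartite subgraph given by Lemma S2, and let $\tau_1',\delta_1'$ be the imbalance and frustration of its kernel. The constant cut remains optimal, because deleting edges cannot make a cut contain more edges than non-edges. Hence $\delta-\delta_1'$ and $|\tau-\tau_1'|$ are $O(\Delta/u^2)$.

Since $\varphi$ is $\frac32$-Lipschitz, Lemma S6 gives $\Lambda\le\Delta+O(\Delta/u^2)$. This proves (i) when $u$ is bounded away from zero. It therefore remains to prove (ii).

Suppose that there is a sequence of simple kernels with $u\to0$ and $\Delta<\Lambda\le u^3/2$. Subdivide the cells so that their length tends to zero. Asymptotic notation refers to this sequence and may depend on a constant $\varepsilon>0$, fixed in Step 2.

### Step 1: The standard circle

Temporarily let $\ell=1$, and let $Q^\circ$ be the quadratic form of $s^\circ$. For an antiperiodic function $v$ with $|v|\le1$, put
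$$\rho_v(t)=\langle v,y^t\rangle,\qquad \operatorname{gap}(v)=\int|\rho_v|-Q^\circ(v),\qquad e_v(t)=\ell-|\rho_v(t)|-|\rho_v(t+\ell/2)| .$$
Since $Q^\circ(v)=\int v(z)\rho_v(z-1/2)\,dz$, the gap is nonnegative. Also $e_v\ge0$, and $Q^\circ(v)=\frac12-\frac12\int e_v-\operatorname{gap}(v)$.

Suppose that the gap is zero and $e_v$ vanishes somewhere. After a shift, $v=1$ on $[0,1/2)$. Then $\rho_v(z-1/2)$ is strictly decreasing for $z\in(1/2,1)$, and $v(z)$ equals its sign. Hence $v=y^t$ for some $t$. Weak compactness now gives two facts.

- **(A)** As $Q^\circ(v)\to1/2$, the $L^1$ distance from $v$ to the family $\{y^t\}$ tends to zero.
- **(B)** For each $\varepsilon>0$ there is $\gamma>0$ such that $Q^\circ(v)\le1/2-\varepsilon$ implies $\operatorname{gap}(v)+e_v(t)\ge\gamma$ for all $t$.

By rescaling, we may use these facts when $\ell=1-o(1)$.

### Step 2: Choosing an arrangement

For the arrangement of $G_1$ in Lemma S6, (5) gives $Y\le(\tau_1'-\delta_1')/4=o(1)$, and then $\int\kappa^2=o(1)$. Hence $\int P=1/16+o(1)$. By (4), both this kernel and $s$ are at $L^1$ distance $o(1)$ from $s^\circ$.

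Remove the set $H=\{z:D(z)>\varepsilon\}$, whose mass is $h\le\Delta/\varepsilon$. On the remaining space, of mass $\ell=1-h$, choose an arrangement minimizing $\int P$. From now on, the notation of Section S3 refers to this arrangement, and $Q_0$ denotes its quadratic form. By (4), we still have $\|s-s^\circ\|_1=o(1)$.

The function $P$ is semiconvex. To see this, swap two cyclically adjacent cells of length $w$ that meet at $t$. On the grid of cell boundaries, this changes only $P(t)$, say to $\tilde P(t)$, and
$$P(t)+\tilde P(t)\le P(t-w)+P(t+w)+w^2 .$$
Since $P+t^2/2$ is linear on cells, minimality gives $P(t)\le\tilde P(t)$, and convexity follows. As $\int\kappa^2=o(1)$, semiconvexity implies $\sup|\kappa|=o(1)$. Thus $P=\ell^2/16+o(1)$ uniformly.

Each $z\notin H$ has $Q^\circ(s_z)\ge1/2-2\varepsilon-o(1)$. By (A), its row is close to some $y^t$ when $\varepsilon$ is small. Since $\langle s_z,y^z\rangle=2\kappa(z)=o(1)$, the row is close to $s_z^\circ$ or to $-s_z^\circ$. In the latter case, switching the cell of $z$ would lower (4). We can therefore fix $\varepsilon$ so that, eventually, every $s_z$ with $z\notin H$ differs from $s^\circ_z$ on measure at most $1/1000$.

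Call a pair *short* if $0\le a<\ell$, $a<b\le a+\ell/3$ and $s(a,b)=-1$. Let $W$ be the measure of the short pairs. In a triple counted by $M$, all three cyclically consecutive pairs are negative. The pair with the smallest gap is short, and the pair with the second smallest gap also disagrees with $s^\circ$. Hence
$$M\le W/500. \tag{11}$$

### Step 3: The effect of the removed points

Identify $v\in H$ with its row on $[0,\ell)$. Extend $y^t$ to $H$ by $\operatorname{sign}\rho_v(t)$, breaking ties arbitrarily. The extension has $Q\le(1+u^2)/2$, so
$$P(t)\ge\frac{\ell^2-u^2}{16}-d_H(t),\qquad d_H(t)=\frac18\int_H\big(\ell-2|\rho_v(t)|\big)\,dv+\frac{3h^2}{16}. \tag{12}$$
Note that $|d_H'|\le h$. Define
$$\Gamma=\int_H\Big\{\int|\rho_v|\,dm_P-Q_0(v)\Big\}\,dv=\int_H\operatorname{gap}(v)\,dv+o(h).$$
Separating the triangles according to how many of their points lie in $H$, and using (2), gives
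$$\frac\tau6=\mathcal F(P)+\int d_H\,dm_P+\frac{1-\ell^3}{24}+\frac\Gamma4-4M+O(h^2). \tag{13}$$

By (5), (12) and (13), $Y\le\Delta/4+6M+O(h)$. Every short pair contributes at least $\ell/6-o(1)$ to $Y$, so $W\le7Y$. With (11), this shows that
$$h,\ W,\ Y=O(\Delta). \tag{14}$$

### Step 4: A precise lower bound for $\Gamma$

We claim that
$$\omega:=\int|S(z)|\,dz=o(\Delta/u^2). \tag{15}$$
Let $x(z)=|S(z)|/2$. Then $\int x^2\le Y$. Thus the points $z$ that are bad, or have $x(z)>u/100$, contribute $O(\Delta/u)$ to $\omega$.

Fix any other $z$. Call $b\in S(z)$ *ordinary* if it is good, is not discordant with $z$, and satisfies $|b-\theta(z)|\le u/100$. The row $s_z$ differs from $-y^{\theta(z)}$ on measure $2x(z)$. So if $b<\theta(z)$ is ordinary, then $s(z,b)=-1$ and
$$2\kappa(b)=\langle s_b,y^b\rangle\ge u/2-4x(z)-u/50-h\ge0.4u .$$
Similarly, an ordinary $b'>\theta(z)$ has $2\kappa(b')\le-0.4u$. These cannot both occur, since $\kappa(b')\ge\kappa(b)-u/50$. Hence $x(z)$ is at most the measure of the non-ordinary points of $S(z)$.

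Now integrate over $z$.

- Points with $|b-\theta(z)|>u/100$ contribute $O(Y/u)$.
- Discordant points contribute $O(\Delta/u)$, by (1).
- A fixed bad $b$ satisfies $|b-\theta(z)|\le u/100$ only for a set of $z$ of measure $o(1)$, uniformly in $b$. Bad points therefore contribute $o(\Delta/u^2)$.

This proves (15).

The function $\theta$ is nondecreasing. Its generalized inverse $t(b)$ sends Lebesgue measure to $m_P$, and $\int_{b-\ell}^bv(z)s'(z,b)\,dz=\rho_v(t(b))$. Consequently $Q_0(v)\le\int|\rho_v|\,dm_P+2\omega$, and so
$$\Gamma\ge-2h\omega. \tag{16}$$

### Step 5: The gain from short pairs

Let $\psi$ have period $\ell/2$ and equal, on $[0,\ell/2]$, the tent function of height $1/2$ supported on $[0.38\ell,0.45\ell]$. Define
$$\zeta(t)=\iint_{\text{short}}\psi(t-a)\,da\,db,\qquad I=\int\zeta\ge W/30 .$$
Both $\zeta$ and $\zeta'$ are $O(W)$.

We claim that $(P-\zeta)^*\le P-\zeta$. Let $t'=t+\ell/2+x$. Suppose first that $|x|\le\ell/50$. A short pair that contributes to $\zeta(t)+\zeta(t')$ has neither $t$ nor $t'$ between its endpoints, modulo $\ell$. It is therefore counted by $X(t,t')$, and the required inequality follows from (3). If $|x|>\ell/50$, it follows from $P-\zeta=\ell^2/16+o(1)$.

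### Step 6: Conclusion

If $h=W=0$, then $M=0$, and the last sentence of the proof of Lemma S6 gives $\tau\ge\varphi(\delta)$. Otherwise, put
$$\beta=\frac{\max(\Gamma,0)+I}8,\qquad \eta=C_1(h+W),\qquad d=d_H+\zeta+\beta+\eta^2,$$
with $C_1$ large enough that $|d|,|d'|\le\eta$. By (14), $\eta=O(u^3)$. Every $v\in H$ has $Q^\circ(v)\le1/2-\varepsilon$, so (B) gives
$$d(t)+d(t+\ell/2)\ge\frac14\Big(\int_He_v(t)\,dv+\Gamma+I\Big)\ge\gamma'\eta$$
for a constant $\gamma'>0$.

Apply Lemma S3 with $p=P-\zeta$ and $b=(\ell^2-u^2)/16-d+\eta^2$. Its hypotheses hold by (12), Step 5 and $\eta=o(u^2)$. We obtain $g=g^*$ with
$$(\ell^2-u^2)/16-d\le g\le P-\zeta .$$
This lower bound and $g=g^*$ show that the oscillation of $g$ is $O(u^2)$. Semiconvexity then gives $g'=O(u)$.

Let $\mathcal G=\mathcal F(P)-\mathcal F(g)$. By (6),
$$\mathcal G\ge2I-o(W),\qquad \Big|\int d_H\,d(m_g-m_P)\Big|\le h\sqrt{\mathcal G}\le\mathcal G/4+h^2 .$$
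Also $\int\zeta\,dm_g=I+o(W)$. Substituting into (13) and applying Lemma S5(b), we find
$$\frac{\tau-\varphi(\delta)}6\ge c\,\frac{\eta(\Lambda+\eta)}{u^2}+\Big(\frac38I-4M-o(W)\Big)+\Big(\frac\Gamma4-\frac{\max(\Gamma,0)}8\Big)-O(\eta^2).$$
The first bracket is nonnegative, by (11) and $I\ge W/30$. The second is at least $-h\omega/2=-o(\eta\Lambda/u^2)$, by (15) and (16). The last term is $o(\eta^2/u^2)$.

Thus $\tau\ge\varphi(\delta)$ eventually, which contradicts $\Delta<\Lambda$. This proves (ii), and with it (i). The final assertion of the theorem is Proposition 1. ∎
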